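# Regression without Independence: When a Law-Invariant Error Measure Is a Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** Grechuk and Zabarankin showed that, for independent and identically distributed (i.i.d.) residuals, the only error measures arising from a likelihood are the asymmetric $\mathcal L^p$-norms. This work makes no assumption on dependence. The residuals are the initial segments of an arbitrary infinite sequence of random variables with joint densities. The error measure is finite and law invariant, and it may change with the sample size. Error minimization maximizes the likelihood in every linear model, for infinitely many sample sizes, if and only if the sequence belongs, up to an independent random scale factor, to one of four families: i.i.d. asymmetric exponential power variables (including the uniform limit), $G_i-cG_0$, $\pm(E_i-cE_0)$, and $U_i-U_0$. Here $G_i$, $E_i$ and $U_i$ are i.i.d. normal, exponential and uniform variables. The result is a Schoenberg-type theorem in which the norm is not prescribed. If one error measure must serve all sample sizes, then on empirical distributions it is an asymmetric $\mathcal L^p$-norm, $1\le p\le\infty$, or a multiple of $\|[X]_+\|_\infty+\|[X]_-\|_\infty$. Joint entropy maximization recovers the same families. When an intercept is eliminated by differencing, exactly four law-invariant deviation measures arise, up to a factor.

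**Keywords** regression · likelihood · entropy · error measure · deviation measure · exchangeability

## 1 Introduction

Fitting a regression requires a rule for comparing vectors of residuals. The rule can be derived from a model of the noise, through the likelihood, or it can be postulated as an error measure. Gauss saw that for i.i.d. normal noise the first route leads to least squares; see [5] for later characterizations of this kind. Rockafellar et al. [18] axiomatized the second route: an error measure is a nonnegative, positively homogeneous, convex functional that vanishes only at zero. Grechuk and Zabarankin [9] determined where the two routes meet. For i.i.d. residuals, the only matching pairs of an error measure and a probability density function (PDF) are

$$
\mathcal E(X)=\|X_{a,b}\|_p,\qquad f(t)=C\exp(-\lambda t_{a,b}^p),\qquad a,b,\lambda>0,\quad p\ge1, \tag{1}
$$

where $t_{a,b}=a[t]_++b[t]_-$ and $[t]_\pm=\max\{0,\pm t\}$. The likelihood turns $f$ into $\mathcal E$, and entropy maximization turns $\mathcal E$ back into $f$. They called this relationship *inter-regenerative*.

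Their argument depends on independence, which makes the log-likelihood a sum. Error measures need not be additive, however, and the two routes can meet without independence. For instance, least squares remains a maximum likelihood method under multivariate Student noise [20]. For a single sample size, *every* error measure $\mathcal E$ is a likelihood, since the joint PDF can be taken proportional to $e^{-\mathcal E}$; such PDFs were studied in [6]. The difficulty is that the law of $n$ residuals must be a marginal of the law of $n+1$ residuals. This suggests the following question.

*Which error measures are likelihoods of a noise process, if nothing is assumed about its dependence structure?*

For a prescribed norm, the admissible processes are classical. By the theorem of Schoenberg [19] and Freedman [7], the Euclidean norm gives the scale mixtures of i.i.d. normal sequences. Berman [2] treated $\ell_p$-norms, Gnedin [8] treated the maximum norm, and Rachev and Rüschendorf [16] obtained quantitative versions; see the survey [13]. Recently, Newman [15] studied the existence and uniqueness of infinite exchangeable extensions for PDFs that depend on a prescribed sum $\sum_iT(z_i)$. Thus [9] fixes the dependence and finds the error measure, whereas these works fix the error measure and find the dependence. To my knowledge, the problem with both unknown has not been considered.

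This work solves that problem for finite law-invariant error measures, which may vary arbitrarily with the sample size. Up to an independent random scale factor, the processes are those in (1), their uniform limit, and three families with a common additive shock:

$$
G_i-cG_0,\qquad \pm(E_i-cE_0),\qquad U_i-U_0 .
$$

That these processes qualify is a short computation. The main result is that no other process does. The proof extracts a log-concave sequence from the unit balls of the error measures and then identifies it from the behavior of its PDFs at the origin. The last step is related to the characterization of ellipsoids by homothetic convolution bodies in [14].

Section 2 states the classification, and Section 3 relates it to entropy maximization. Section 4 treats models with an intercept and discusses the assumptions. Section 5 concludes, and Appendix A contains the proofs.

## 2 Joint likelihood and error measures

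Let $Z=(Z_1,Z_2,\dots)$ be a sequence of real random variables (r.v.'s), and let $Z^{(n)}=(Z_1,\dots,Z_n)$. A vector $z\in\mathbb R^n$ is identified with the r.v. that gives probability $1/n$ to each coordinate. Its mean $\bar z$, standard deviation $\operatorname{sd}(z)$ and norms $\|z\|_p$ are understood accordingly. The coordinate vectors are $e_1,\dots,e_n$, and $\mathbf 1=(1,\dots,1)$.

An *$n$-point error measure* is a function $\mathcal E_n:\mathbb R^n\to[0,\infty)$ that is

- positive away from the origin,
- positively homogeneous and subadditive, and
- invariant under permutations of the coordinates.

These are the axioms of [18], together with finiteness and law invariance. No relation between $\mathcal E_n$ and $\mathcal E_{n+1}$ is imposed.

Consider the model $y=A\beta+Z^{(n)}$ with a design matrix $A\in\mathbb R^{n\times l}$, where $Z^{(n)}$ has a PDF $f_n:\mathbb R^n\to[0,\infty]$. The two regression problems are

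$$
\max_{\beta\in\mathbb R^l}f_n(y-A\beta), \tag{2}
$$

$$
\min_{\beta\in\mathbb R^l}\mathcal E_n(y-A\beta). \tag{3}
$$

We say that $f_n$ and $\mathcal E_n$ *agree* if, for all $A$ and $y$, every solution of (3) solves (2). We say that a random vector is *$\mathcal E_n$-contoured* if it has a PDF of the form $g(\mathcal E_n(z))$ with $g$ measurable.

**Proposition 1** *Let $n\ge2$. If $f_n=g\circ\mathcal E_n$ with $g$ nonincreasing, then $f_n$ and $\mathcal E_n$ agree. Conversely, if they agree, even only for $l=1$, then $f_n=g\circ\mathcal E_n$ almost everywhere for some nonincreasing $g$.*

*Proof* See Appendix A.1.

Let $(G_i)_{i\ge0}$, $(E_i)_{i\ge0}$ and $(U_i)_{i\ge0}$ be i.i.d. sequences of standard normal, standard exponential, and uniform on $[0,1]$ r.v.'s. Table 1 lists the *standard processes* $Y=(Y_i)_{i\ge1}$.

**Table 1** Standard processes. Here $a,b,c>0$, and the signs in (c) are chosen together.

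| | $Y_i$ | $\mathcal E_n(z)$ | PDF of $Y^{(n)}$, up to a factor |
|---|---|---|---|
| (a), $1\le p<\infty$ | i.i.d. with PDF $C\exp(-t_{a,b}^p)$ | $\Vert z_{a,b}\Vert_p$ | $\exp(-n\mathcal E_n^p)$ |
| (a), $p=\infty$ | i.i.d. uniform on $[-1/b,1/a]$ | $\Vert z_{a,b}\Vert_\infty$ | $I_{\{\mathcal E_n\le1\}}$ |
| (b) | $G_i-cG_0$ | $\left(\operatorname{sd}(z)^2+\frac{\bar z^2}{1+nc^2}\right)^{1/2}$ | $\exp(-n\mathcal E_n^2/2)$ |
| (c) | $\pm(E_i-cE_0)$ | $\pm\bar z+\left(1+\frac1{nc}\right)\max_i[\pm z_i]_-$ | $\exp(-n\mathcal E_n)$ |
| (d) | $U_i-U_0$ | $\max_i[z_i]_++\max_i[z_i]_-$ | $[1-\mathcal E_n]_+$ |

The main result is the following.

**Proposition 2** *For an arbitrary sequence $Z$ of r.v.'s, the following are equivalent.*

*(i) For infinitely many $n$, the vector $Z^{(n)}$ has a PDF that agrees with some $n$-point error measure.*

*(ii) For infinitely many $n$, the vector $Z^{(n)}$ is contoured by some $n$-point error measure.*

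*(iii) $Z$ has the law of $\sigma Y$, where $Y$ is a standard process and $\sigma>0$ is an r.v. independent of $Y$.*

*In this case, (i) and (ii) hold for every $n$. For $n\ge2$, the error measure is the one in Table 1, up to a positive factor.*

*Proof* See Appendix A.2.

Problems (2) and (3) have exactly the same solutions when the function $g$ in Proposition 1 is strictly decreasing. This holds for every $\sigma$ in (a) with $p<\infty$, in (b) and in (c). In the remaining cases it holds, for example, when $\sigma$ is exponentially distributed.

In [9], one error measure serves all sample sizes. The next result determines what dependence adds in that setting.

**Proposition 3** *Let $\mathcal E$ be a law-invariant error measure on an atomless probability space, finite on r.v.'s with finitely many values, and let $\mathcal E_n$ be its restriction to $n$ equally likely outcomes. There exists a sequence $Z$ whose joint PDFs agree with $\mathcal E_n$ for every $n$ if and only if $\mathcal E$ coincides, on all empirical distributions, with either $\|X_{a,b}\|_p$ for some $a,b>0$ and $1\le p\le\infty$, or a positive multiple of*

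$$
\|[X]_+\|_\infty+\|[X]_-\|_\infty . \tag{4}
$$

*Proof* See Appendix A.3.

**Example 1 (thinnest band)** Regression with (4) is the linear program

$$
\min_{\beta,\ u\ge0,\ v\ge0}\ u+v\quad\text{subject to}\quad -u\mathbf 1\le y-A\beta\le v\mathbf 1 .
$$

It maximizes the likelihood when the residuals are conditionally i.i.d. uniform on an interval whose position around zero is itself uniform. The functional (4) lies outside the classes of M-estimators and L-estimators described in [9]. Unlike the norms in (1), it admits no asymmetric version: by Proposition 3, $a\|[X]_+\|_\infty+b\|[X]_-\|_\infty$ with $a\ne b$ is not the likelihood of any process for all $n$.

**Example 2 (trimmed $\mathcal L^1$-norm)** For $\alpha\in(0,1)$, the average of the upper $(1-\alpha)$-tail of $|X|$ is not the likelihood of i.i.d. noise [9, Example 4]. On the indicator of an event of probability $s$, it equals $\min\{1,s/(1-\alpha)\}$. It is therefore absent from Proposition 3, and no dependence among the residuals makes it a likelihood for all $n$.

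## 3 Entropy maximization

For dependent residuals, the relevant entropy is the joint differential entropy $S(V)=-\int f_V\ln f_V$ of a random vector $V\in\mathbb R^n$. One may prescribe the whole distribution of the error:

$$
\max_V S(V)\quad\text{subject to}\quad \mathcal E_n(V)\overset{d}{=}\mathcal E_n(Z^{(n)}). \tag{5}
$$

One may also bound a single moment of it, for some $r\in[1,\infty]$:

$$
\max_V S(V)\quad\text{subject to}\quad \|\mathcal E_n(V)\|_{\mathcal L^r}\le1. \tag{6}
$$

**Proposition 4** *(i) Suppose that for infinitely many $n$, the vector $Z^{(n)}$ has finite entropy and solves (5) for some $n$-point error measure. Then $Z$ is as in Proposition 2(iii). Conversely, for every such $Z$, the vector $Z^{(n)}$ solves (5) with $\mathcal E_n$ from Table 1 whenever its entropy is finite.*

*(ii) The vector $Z^{(n)}$ solves (6) for infinitely many $n$, with some $n$-point error measure and some $r$ that may both depend on $n$, if and only if $Z$ has the law of a positive constant multiple of a standard process of type (a), (b) or (c).*

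*Proof* See Appendix A.4.

Thus, for processes with finite joint entropies, each direction of the inter-regenerative relationship implies the other, with entropy maximization understood as (5). Under a moment constraint, the pairs (1) and their uniform limit are joined by exactly two further families, (b) and (c).

## 4 Generalizations

### 4.1 Models with an intercept

Suppose that $y_i=\beta_0+x_i^\top\beta+Z_i$ for $i=0,\dots,n$, and that only the slopes $\beta$ are of interest. Each approach has a standard way of removing $\beta_0$. Minimizing an error measure over $\beta_0$ leaves a *deviation measure* $\mathcal D_{n+1}$ [17,18]. Here this means a finite, positively homogeneous, subadditive, permutation-invariant function on $\mathbb R^{n+1}$ that is zero on constant vectors and positive elsewhere. The likelihood approach instead uses the differences $y_i-y_0$, whose law does not involve $\beta_0$.

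Since $\mathcal D_{n+1}$ is unchanged by adding a constant to all coordinates, the two approaches match when the PDF of $(Z_i-Z_0)_{i=1}^n$ agrees with $z\mapsto\mathcal D_{n+1}(0,z)$.

**Proposition 5** *Let $Z_0,Z_1,\dots$ be any sequence of r.v.'s. The vector $(Z_i-Z_0)_{i=1}^n$ has a PDF that agrees with $\mathcal D_{n+1}(0,\cdot)$ for some deviation measure $\mathcal D_{n+1}$, for infinitely many $n$, if and only if*

$$
(Z_i-Z_0)_{i\ge1}\overset d=\big(\sigma(\epsilon_i-\epsilon_0)\big)_{i\ge1},
$$

*where $(\epsilon_i)$ is one of $(G_i)$, $(E_i)$, $(-E_i)$, $(U_i)$, and $\sigma>0$ is independent of it. For $n\ge2$, the deviation measure is then a positive multiple of, respectively,*

$$
\operatorname{sd}(z),\qquad \bar z-\min z,\qquad \max z-\bar z,\qquad \max z-\min z .
$$

*Proof* See Appendix A.5.

In particular, of the whole family (1), only least squares survives the passage to differences for $p<\infty$.

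### 4.2 The role of the assumptions

Proposition 2 needs infinitely many sample sizes, since for one $n$ any $e^{-\mathcal E_n}$ can be normalized to a PDF. It needs subadditivity, as i.i.d. residuals with PDF $C\exp(-|t|^p)$, $0<p<1$, show.

It also needs the law of the noise to be a probability measure. Let $f$ be any log-concave PDF that is positive near zero, and integrate the scale against the improper measure $d\sigma/\sigma$. The result is $\mathcal E_n(z)^{-n}$, where

$$
\mathcal E_n(z)=\Big(\int_0^\infty\tau^{n-1}\prod_{i=1}^nf(\tau z_i)\,d\tau\Big)^{-1/n}.
$$

This function is convex by Ball's theorem [1] (see [11] for non-even $f$), so it is an $n$-point error measure. Improper mixing therefore admits every such $f$, whereas proper noise processes admit only Table 1.

## 5 Conclusions

Among finite law-invariant error measures, dependence of the residuals adds little to those justified by likelihood, and the addition can be listed completely. Proposition 2 shows that agreement at infinitely many sample sizes leaves four families of processes, up to an independent random scale. Proposition 3 shows that a single error measure serving all sample sizes is, on empirical distributions, an asymmetric $\mathcal L^p$-norm or a multiple of (4). Proposition 4 recovers the families by entropy maximization. Proposition 5 shows that, once the intercept is differenced out, only the standard deviation and three range-based deviations remain. The corresponding problem for vector-valued residuals is not addressed here.

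## A Proofs of Propositions 1–5

Let $\gamma_n$ be the law of $V/\mathcal E_n(V)$, where $V$ is uniform in the ball $K_n=\{\mathcal E_n\le1\}$. It has full support on the sphere $\{\mathcal E_n=1\}$, and

$$
\int_{\mathbb R^n}F(z)\,dz=n\operatorname{vol}(K_n)\int_0^\infty\!\!\int F(r\theta)\,\gamma_n(d\theta)\,r^{n-1}dr. \tag{7}
$$

Hence a random vector $V$ with a PDF is $\mathcal E_n$-contoured if and only if its direction $V/\mathcal E_n(V)$ has law $\gamma_n$ and is independent of its radius $\mathcal E_n(V)$.

### A.1 Proof of Proposition 1

The first claim is immediate. For the converse, write $\mathcal E=\mathcal E_n$. Every $\ell\in\partial\mathcal E(z)$ satisfies $\ell\cdot w\le\mathcal E(w)$ for all $w$, with equality at $w=z$.

Write $z\rightsquigarrow w$ if $\ell\cdot w=\ell\cdot z$ for some $\ell\in\partial\mathcal E(z)$. In that case $z$ minimizes $\mathcal E$ on the line through $z$ and $w$, so agreement gives $f_n(z)\ge f_n(w)$. We show that whenever $\mathcal E(z)<\mathcal E(z')$, a finite chain of such steps leads from $z$ to $z'$.

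Since $0\rightsquigarrow z'$, let $z\ne0$. After one short step, we may assume that the segment $[z,z']$ avoids the origin. Put $u_k=z+\frac km(z'-z)$ for $0\le k\le m$, and choose $\ell_k\in\partial\mathcal E(u_k)$. Then

$$
0\le\delta_k:=\mathcal E(u_{k+1})-\ell_k\cdot u_{k+1}\le(\ell_{k+1}-\ell_k)\cdot(z'-z)/m .
$$

The right-hand sides telescope, so $\sum_k\delta_k=O(1/m)$. For large $m$, the numbers $r_0=1$ and $r_{k+1}=r_k\mathcal E(u_k)/(\ell_k\cdot u_{k+1})$ are positive, and $r_ku_k\rightsquigarrow r_{k+1}u_{k+1}$. Moreover,

$$
\mathcal E(r_mz')=\mathcal E(z)\prod_{k=0}^{m-1}\frac{\mathcal E(u_{k+1})}{\mathcal E(u_{k+1})-\delta_k}\longrightarrow\mathcal E(z)\quad\text{as }m\to\infty .
$$

We can therefore reach a point $w=rz'$ with $0<r<1$.

Choose $\ell\in\partial\mathcal E(w)$ and $v\ne0$ with $\ell\cdot v=0$, so that $w\rightsquigarrow w+sv$ for all $s$. The compact intervals

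$$
\{\ell'\cdot z'-\mathcal E(w+sv):\ \ell'\in\partial\mathcal E(w+sv)\}
$$

depend upper semicontinuously on $s$. They consist of positive numbers for $s=0$ and of negative numbers for large $s$. Hence one of them contains zero, which means that $w+sv\rightsquigarrow z'$.

Thus $\mathcal E(z)<\mathcal E(z')$ implies $f_n(z)\ge f_n(z')$. It follows that $g(r)=\sup\{f_n(z):\mathcal E(z)=r\}$ is nonincreasing, and that $f_n=g\circ\mathcal E$ outside countably many spheres. ∎

### A.2 Proof of Proposition 2

We use two published facts, in which $C$ is an absolute constant.

**(L1)** [4] Log-concave probability measures are preserved by affine maps and weak limits. If such a measure is not carried by a hyperplane, it has a bounded log-concave PDF. A log-concave r.v. $X$ satisfies $\mathbb E[X^4]\le C\,\mathbb E[X^2]^2$.

**(L2)** [12] If $V$ is a log-concave vector in $\mathbb R^n$ with covariance at most $vI$, and $\Phi$ is $L$-Lipschitz, then $\operatorname{Var}\Phi(V)\le Cv\sqrt n\,L^2$.

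The first two lemmas are auxiliary, and no novelty is claimed for them. As far as I recall, Lemma 1 goes back to Bobkov [3]. Lemma 2 is a variant of the characterization of homogeneous means [10, Theorem 84], which also underlies [9, Proposition 1].

**Lemma 1** *Let $Y$ be exchangeable, and let every $Y^{(n)}$ have a log-concave PDF. Then $Y_i=\epsilon_i-\xi$, where the $\epsilon_i$ are i.i.d. with a log-concave PDF, and $\xi$ is independent of them and either is constant or has a log-concave PDF.*

*Proof* By de Finetti's theorem, the $Y_i$ are i.i.d. given a random probability measure $P$. Denote its mean by $-\xi$, so that the sample means $\bar Y_n$ converge to $-\xi$ a.s.

The vector $(Y_i-\bar Y_n)_{i\le n}$ is log-concave, with covariance at most $\frac12\operatorname{Var}(Y_1-Y_2)I$. For a bounded Lipschitz function $\varphi$, (L2) shows that $n^{-1}\sum_i\varphi(Y_i-\bar Y_n)$ has variance $O(n^{-1/2})$. Its a.s. limit $\int\varphi(t+\xi)P(dt)$ is therefore constant.

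Hence the conditional law of $\epsilon_i=Y_i+\xi$ given $P$ is nonrandom, so the $\epsilon_i$ are i.i.d. and independent of $\xi$. Both $\epsilon_1$ and $\xi$ are limits of linear functions of $Y^{(n)}$, and so they are log-concave. Finally, $\epsilon_1$ is not constant because $Y_1\ne Y_2$ a.s. ∎

Call a function $H\ge0$ on $\mathbb R^k$ *homothetic* if

$$
H(z)>H(z')\ \Longrightarrow\ H(tz)\ge H(tz')\qquad\text{for all }t>0. \tag{8}
$$

Every nonincreasing function of an error measure is homothetic. Property (8) survives restriction to a linear subspace and passage to pointwise limits.

**Lemma 2** *Let $f$ be a log-concave PDF that is not constant on the interior $I$ of its support. Suppose that for every $k$, the product $H(z)=\prod_{i\le k}f(z_i)$ satisfies (8) whenever no coordinate of $z,z',tz,tz'$ is an endpoint of $I$. Then $I$ is $\mathbb R$ or a half-line ending at zero, and $f(s)=C\exp(-s_{a,b}^p)$ on $I$ for some $a,b>0$ and $1\le p<\infty$.*

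*Proof* Let $\rho=-\ln f$, and choose $u,v\in I$ with $\rho(u)<\rho(v)$. For $t$ close to 1, we have $tu,tv\in I$. If some $w\in I$ had $tw\notin\bar I$ for such a $t$, then $z=(w,u,\dots,u)$ and $z'=(v,\dots,v)$ would violate (8) for large $k$. Hence $I$ has no finite nonzero endpoint.

Let $\mu$ be a finitely supported signed measure on $I$ with total mass zero. If its weights are integers, (8) gives

$$
\int\rho\,d\mu<0\ \Longrightarrow\ \int\rho(ts)\,\mu(ds)\le0 .
$$

By scaling and approximation, this also holds for real weights. The second linear functional of $\mu$ is therefore a multiple of the first, that is, $\rho(ts)=c_t\rho(s)+d_t$ on $I$.

Taking right derivatives gives $t\rho'(ts)=c_t\rho'(s)$. So $c_t$ is nonzero, multiplicative and measurable, whence $c_t=t^p$ for some real $p$. On each half-line contained in $I$, we obtain $\rho'(\pm t)=t^{p-1}\rho'(\pm1)$. Integrability of $f$ forces $\pm\rho'(\pm1)>0$, and convexity of $\rho$ then forces $p\ge1$. ∎

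The next lemma is the core of the classification.

**Lemma 3** *Let every $Y^{(n)}$ have a log-concave PDF, and let $Y^{(n)}$ be $\mathcal E_n$-contoured for all $n$ in an infinite set $N$. Then $Y$ has the law of a positive constant multiple of a standard process.*

*Proof* The sequence is exchangeable, because each $\mathcal E_n$ is permutation invariant. Write $Y_i=\epsilon_i-\xi$ as in Lemma 1. Let $f$ be the PDF of $\epsilon_1$ and $I$ the interior of its support, and take $f$ continuous on $\bar I$. Let $q_n$ be the PDF of $Y^{(n)}$.

For $n\in N$, the support of $q_n$ is a convex union of $\mathcal E_n$-spheres. It is therefore a ball centered at the origin or all of $\mathbb R^n$. In its interior $q_n$ is continuous, so (7) gives $q_n=g_n\circ\mathcal E_n$ at every interior point. The function $g_n$ is nonincreasing, because $q_n$ is log-concave and every point inside a sphere lies on a chord of that sphere.

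Suppose first that $\xi$ is constant, and absorb it into $\epsilon_i$. Then $q_n(z)=\prod_if(z_i)$ and $0\in I$. Padding vectors with zeros shows that either $f$ is uniform or Lemma 2 applies. In both cases $Y$ is of type (a).

From now on, $\xi$ has a log-concave PDF $\pi$, and $J$ is the interior of its support. The function

$$
q_n(z)=\int\prod_{i=1}^nf(z_i+x)\,\pi(x)\,dx \tag{9}
$$

is continuous on $\mathbb R^n$ by dominated convergence. For $n\in N$, the identity $q_n=g_n\circ\mathcal E_n$ therefore holds everywhere, with $g_n$ continuous and nonincreasing. In particular $q_n(0)>0$, so $I\cap J\ne\emptyset$.

*Step 1: the possible forms of $f$.* Let $\pi_j$ be the probability measure with density proportional to $f^j\pi$. For $k+j\in N$, the function

$$
H_j(z)=\int\prod_{i=1}^kf(z_i+x)\,\pi_j(dx),\qquad z\in\mathbb R^k,
$$

is proportional to $q_{k+j}(z,0,\dots,0)$ and hence is homothetic. Let $M$ be the set of maximizers of $f$ on the closure of $I\cap J$. It is a point or a compact interval.

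Suppose that $M$ is a point. Shifting $\epsilon_i$ and $\xi$ by the same constant, we may take $M=\{0\}$. Then $\pi_j\to\delta_0$ weakly, so $H_j(z)\to\prod_if(z_i)$ whenever no $z_i$ is an endpoint of $I$. Since $M$ is a point, $f$ is not constant on $I$, and Lemma 2 applies. Thus $f$ is a two-sided or a one-sided exponential power PDF.

Suppose that $M=[\alpha,\alpha']$ with $\alpha<\alpha'$. A log-concave function that is constant and positive on an interval attains its global maximum there. Put $\phi=f/\max f$ and $\omega=\max\{x:\phi(x)=1\}$. The measures $\pi_j$ converge in total variation to $\pi_\infty$, the normalized restriction of $\pi$ to $M$. So $\int\prod_{i\le k}\phi(z_i+x)\,\pi_\infty(dx)$ is homothetic for every $k$.

At a vector with $m$ coordinates equal to $u\ge0$ and the others zero, this function equals

$$
h_m(u)=\int\phi(u+x)^m\,\pi_\infty(dx).
$$

As $m\to\infty$, it decreases to $h_\infty(u)=\pi_\infty([\alpha,\omega-u])$. This limit is positive for $u<u_0:=\omega-\alpha$ and zero for $u\ge u_0$.

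Assume that $f$ is positive somewhere to the right of $\omega$, and choose $u_0<u<v$ with $\alpha+v\in I$. For every $m$ we have $h_m(v)>0$, so $h_k(u)<h_m(v)$ for large $k$. By (8), $h_k(tu)\le h_m(tv)$ for all $t>0$. Letting first $k$ and then $m$ tend to infinity gives $h_\infty(tu)\le h_\infty(tv)$. This is false when $tu<u_0<tv$. The same argument applies on the left, so $f$ is uniform.

*Step 2: two-sided $f$.* Let $f(s)=C\exp(-s_{a,b}^p)$ on $\mathbb R$, and fix $n\in N$ with $n\ge4$. The derivative $f'$ is bounded, has bounded variation, and is continuous except possibly at zero. Thus $q_n$ is continuously differentiable.

Since $q_n$ is maximal at the origin, $\int f'f^{n-1}\pi=0$. As $f'(x)$ has the sign of $-x$, it follows that $0\in J$. Hence $\pi$ is continuous near zero. For $z$ near the origin,

$$
\partial_1\partial_2q_n(z)=\int f'(z_1+x)f'(z_2+x)\prod_{i>2}f(z_i+x)\,\pi(x)\,dx,
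$$

$$
\partial_1^2q_n(z)=\int\prod_{i>1}f(z_i-z_1+x)\,\pi(x-z_1)\,df'(x).
$$

Both expressions are continuous there by dominated convergence, because $\pi$ has at most two discontinuities and the measure $df'$ has no atom except possibly at zero.

So $q_n$ is $C^2$ near the origin, and $\partial_1\partial_2q_n(0)>0$. Consequently,

$$
g_n(t\mathcal E_n(z))=q_n(tz)=q_n(0)-t^2Q(z)+o(t^2)
$$

with a nonzero quadratic form $Q$. The left-hand side is the same for all $z$ with $\mathcal E_n(z)=1$. Hence $Q$ is constant on that sphere, and $\mathcal E_n^2$ is proportional to $Q$.

It follows that $Y^{(n)}$ is a linear image of a spherically symmetric vector. Its characteristic function has the form $\chi(s^\top\Sigma s)$, with $\Sigma$ positive definite and permutation invariant. The vectors $e_1-e_2$ and $e_3-e_4$ are $\Sigma$-orthogonal, and $Y_1-Y_2=\epsilon_1-\epsilon_2$ is independent of $Y_3-Y_4=\epsilon_3-\epsilon_4$. Therefore $\chi(u+v)=\chi(u)\chi(v)$ for $u,v\ge0$, so $\chi$ is exponential and $Y^{(n)}$ is centered normal.

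This holds for infinitely many $n$. Thus $Y$ is a centered normal sequence with covariance $\delta_{ij}\operatorname{Var}\epsilon_1+\operatorname{Var}\xi$, that is, a multiple of (b).

*Step 3: one-sided $f$.* After multiplying $Y$ by a nonzero constant, $f(s)=Ce^{-s^p}$ on $I=(0,\infty)$. Fix $n\in N$ with $n\ge3$. By (9),

$$
q_n(z)=C^n\int_{-\min z}^\infty\exp\Big(-\sum_i(z_i+x)^p\Big)\pi(x)\,dx .
$$

If $\min z=0$, then as $t\downarrow0$,

$$
q_n(tz)=q_n(0)-tB\sum_iz_i+o(t),\qquad B=C^n\int_0^\infty px^{p-1}e^{-nx^p}\pi(x)\,dx>0 .
$$

Since $q_n(tz)=g_n(t\mathcal E_n(z))$, the error $\mathcal E_n(z)$ is proportional to $\sum_iz_i$ on the set $\{\min z=0\}$. In particular, $q_n(2e_1)=q_n(e_1+e_2)$. For $p>1$, this contradicts $(2+x)^p+x^p>2(1+x)^p$. Hence $p=1$, and

$$
q_n(z)=e^{-\sum_iz_i}\,T(-\min z),\qquad T(x)=\int_x^\infty e^{-ns}\pi(s)\,ds .
$$

Taking $z=se_1$ with $s\ge0$ gives $g_n(r)=T(0)e^{-\kappa r}$, where $\kappa=1/\mathcal E_n(e_1)$. Put $\lambda=\kappa\mathcal E_n(-\mathbf 1)>0$ and $\lambda'=\kappa\mathcal E_n(\mathbf 1)>0$. Taking $z=-x\mathbf 1$ gives $T(x)=T(0)e^{-(n+\lambda)x}$ for $x>0$, and $T(x)=T(0)e^{-(n-\lambda')x}$ for $x<0$. Differentiating,

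$$
\pi(x)=T(0)(n+\lambda)e^{-\lambda x}\quad(x>0),\qquad \pi(x)=T(0)(n-\lambda')e^{\lambda'x}\quad(x<0).
$$

So $\pi$ jumps at zero. A log-concave PDF can jump only at an endpoint of its support, and hence $\pi$ vanishes on the negative axis. Thus $\xi$ is exponential, which gives (c).

*Step 4: uniform $f$.* After scaling $Y$ and shifting $\epsilon_i$ and $\xi$ together, $f$ is the indicator of $[0,1]$. Let $J=(\alpha,\omega)$, and fix $n\in N$ with $n\ge2$. Then

$$
q_n(z)=\mathbb P[-\min z\le\xi\le1-\max z].
$$

This is positive exactly when $\max z-\min z<1$, $-\min z<\omega$ and $\max z<1-\alpha$. The set so defined is not all of $\mathbb R^n$, so it is a bounded open $\mathcal E_n$-ball. Hence $\omega$ and $1-\alpha$ are positive and finite, and after normalization

$$
\mathcal E_n(z)=\max\Big\{\max z-\min z,\ \frac{-\min z}{\omega},\ \frac{\max z}{1-\alpha}\Big\}.
$$

Let $x\in J$, and choose $z$ with $\min z=-x$ and $\max z=1-x-\delta$. For small $\delta>0$ we have $\mathcal E_n(z)=1-\delta$, so $g_n(1-\delta)=\mathbb P[x\le\xi\le x+\delta]$. Therefore $\pi(x)=\lim_{\delta\downarrow0}g_n(1-\delta)/\delta$ does not depend on $x$. Thus $\xi$ is uniform on $J$, and $g_n(1-\delta)=\delta/(\omega-\alpha)$ for small $\delta$.

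The vectors $(1-\delta)(1-\alpha)\mathbf 1$ and $-(1-\delta)\omega\mathbf 1$ also have error $1-\delta$. For small $\delta$, the values of $q_n$ at these vectors are $\delta(1-\alpha)/(\omega-\alpha)$ and $\delta\omega/(\omega-\alpha)$. Hence $\alpha=0$ and $\omega=1$, which gives (d). ∎

We now prove Proposition 2. The implication (i)⇒(ii) follows from Proposition 1.

*Proof of (iii)⇒(i).* The PDFs in Table 1 are immediate for (a). For (b), invert the covariance matrix $I+c^2\mathbf 1\mathbf 1^\top$. For (c) with the plus sign, put $m=\max_i[z_i]_-$. Then (9) equals

$$
\frac1c\,e^{-\sum_iz_i}\int_m^\infty e^{-(n+1/c)x}dx=\frac{e^{-n\mathcal E_n(z)}}{1+nc}.
$$

For (d), (9) is the length of $[0,1]\cap[-\min z,\,1-\max z]$, which is $[1-\mathcal E_n(z)]_+$.

In every case $\mathcal E_n$ is an $n$-point error measure, and $Y^{(n)}$ has PDF $g_n\circ\mathcal E_n$ with $g_n$ nonincreasing. So $\sigma Y^{(n)}$ has PDF $\mathbb E[\sigma^{-n}g_n(\mathcal E_n(z)/\sigma)]$, again a nonincreasing function of $\mathcal E_n$. This proves (i) and (ii) for every $n$.

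*Proof of (ii)⇒(iii).* Let $N$ be the infinite set in (ii). For $n\in N$, write $Z^{(n)}=R_n\Theta_n$, where $R_n=\mathcal E_n(Z^{(n)})$ is independent of $\Theta_n\sim\gamma_n$.

Let $\Gamma_n$ be an independent gamma r.v. with shape $n$ and mean 1. By (7), the vector $W_n=\Gamma_n\Theta_n$ has PDF proportional to $e^{-n\mathcal E_n}$, so it is log-concave and exchangeable. Multiply $\mathcal E_n$ by a constant so that the coordinates of $W_n$ have second moment 1.

Along a subsequence, the first $k$ coordinates of $W_n$ converge in law, for every $k$, to those of an exchangeable sequence $Y$. By (L1), each $Y^{(k)}$ is log-concave and $\mathbb E[Y_1^2]=1$. The coordinates of $\Theta_n$ have the same limit, because $\Gamma_n\to1$ in probability.

Choose $\delta>0$ with $\mathbb P[|Y_1|>\delta]>0$. The inequality

$$
\mathbb P[R_n>K]\;\mathbb P[|\Theta_{n,1}|>\delta]\le\mathbb P[|Z_1|>K\delta]
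$$

shows that $(R_n)$ is tight along the subsequence. Passing to a further subsequence, we obtain $Z\overset d=\sigma Y$ with $\sigma\ge0$ independent of $Y$. Since $Z_1$ has a PDF, $\sigma>0$ a.s.

Suppose that some $Y^{(k)}$ were carried by a hyperplane with normal vector $s$. Exchangeability would give $\sum_{i\le k}s_i(Y_i-Y_{k+i})=0$ a.s. The same identity would then hold for $Z$, which is impossible because $Z^{(2k)}$ has a PDF. By (L1), every $Y^{(k)}$ has a bounded log-concave PDF.

It remains to show that $Y^{(n)}$ is contoured. Fix $n\in N$, and write $Y^{(n)}=R\Theta$ with $R=\mathcal E_n(Y^{(n)})$. Since $\sigma Y^{(n)}$ is contoured, $\Theta$ has law $\gamma_n$ and is independent of $\sigma R$. For every bounded measurable $\varphi$ with $\mathbb E[\varphi(\Theta)]=0$, we get

$$
\mathbb E[\sigma^{\mathrm it}]\;\mathbb E[R^{\mathrm it}\varphi(\Theta)]=0,\qquad t\in\mathbb R .
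$$

The first factor is nonzero for small $|t|$. The function $s\mapsto\mathbb E[R^s\varphi(\Theta)]$ is holomorphic in the strip $|\operatorname{Re}s|<1$, because $Y^{(n)}$ has a bounded PDF and a finite mean. It vanishes on a segment of the imaginary axis and hence identically. So $R$ and $\Theta$ are independent, and $Y^{(n)}$ is $\mathcal E_n$-contoured. Lemma 3 now gives (iii), after a constant is absorbed into $\sigma$.

*Uniqueness.* If $Z^{(n)}$ is $\mathcal E_n$-contoured, its Euclidean direction has density proportional to $\mathcal E_n^{-n}$ on the Euclidean unit sphere. This determines $\mathcal E_n$ up to a factor. For $n\ge2$, agreement implies the contoured form by Proposition 1. ∎

### A.3 Proof of Proposition 3

Sufficiency follows from rows (a) and (d) of Table 1.

Conversely, by Proposition 2, there is one standard process such that, for every $n\ge2$, $\mathcal E_n$ is a multiple of its entry in Table 1. Law invariance of $\mathcal E$ implies that the ratios

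$$
\frac{\mathcal E_n(1,-1,\dots,1,-1)}{\mathcal E_n(\mathbf 1)}\quad(n\text{ even}),\qquad\frac{\mathcal E_n(-\mathbf 1)}{\mathcal E_n(\mathbf 1)}
$$

do not depend on $n$. In (b) the first ratio equals $\sqrt{1+nc^2}$, and in (c) the second equals $(nc)^{\mp1}$. So only (a) and (d) remain. In these cases, evaluation at $\mathbf 1$ shows that the multiple does not depend on $n$. ∎

### A.4 Proof of Proposition 4

(i) Let $f_n$ be the PDF of $Z^{(n)}$, with finite entropy, and put

$$
\tilde f_n(z)=\int f_n(\mathcal E_n(z)\theta)\,\gamma_n(d\theta).
$$

By (7), $\tilde f_n$ is a contoured PDF that is feasible in (5). Since $\ln\tilde f_n$ is a function of $\mathcal E_n$,

$$
S(\tilde f_n)=-\int f_n\ln\tilde f_n=S(f_n)+D_{KL}(f_n\|\tilde f_n),
$$

where $D_{KL}$ is the Kullback–Leibler divergence. Optimality of $f_n$ therefore forces $f_n=\tilde f_n$ almost everywhere, and Proposition 2 applies.

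Conversely, if $f_n$ is contoured and has finite entropy, then every feasible PDF $h$ satisfies $S(h)=S(f_n)-D_{KL}(h\|f_n)\le S(f_n)$.

(ii) For $r<\infty$, let $q$ be the PDF proportional to $\exp(-(n/r)\mathcal E_n^r)$. By (7), $\int\mathcal E_n^r\,q=1$. For $r=\infty$, let $q$ be uniform on $K_n$. In both cases every feasible PDF $h$ satisfies $S(h)\le S(q)-D_{KL}(h\|q)$, so $q$ is the unique solution of (6).

This PDF is log-concave and contoured. If $Z^{(n)}$ solves (6) for infinitely many $n$, then all its marginals are log-concave, and Lemma 3 shows that $Z$ is a constant multiple of a standard process. Type (d) is excluded, because its PDFs have bounded support and are not uniform.

Conversely, the PDFs of constant multiples of (a), (b) and (c) have the form of $q$, with $r=p$, $2$ and $1$ respectively, once $\mathcal E_n$ is rescaled. ∎

### A.5 Proof of Proposition 5

The function $\mathcal E_n(z)=\mathcal D_{n+1}(0,z)$ is an $n$-point error measure. By Proposition 2, $(Z_i-Z_0)_{i\ge1}$ has the law of $\sigma Y$ for a standard process $Y$, and $\mathcal E_n$ is a multiple of the corresponding entry in Table 1. Fix one of the given $n\ge2$.

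Interchanging the first two arguments of $\mathcal D_{n+1}$ and subtracting $z_1$ from all arguments gives

$$
\mathcal E_n(z)=\mathcal E_n(-z_1,\,z_2-z_1,\,\dots,\,z_n-z_1). \tag{10}
$$

In particular, $\mathcal E_n(\pm e_1)=\mathcal E_n(\mp\mathbf 1)$. We check this against each row of Table 1.

- In (a), it gives $an^{-1/p}=b$ and $bn^{-1/p}=a$, so $p=\infty$ and $a=b$. Then (10) with $z=e_1-e_2$ gives $a=2a$, which is impossible.
- In (b), it gives $1+(n-1)c^2=n$, so $c=1$.
- In (c), it gives $1-\frac1n+\frac1{nc}=1$, so $c=1$.

Thus $Y_i=\epsilon_i-\epsilon_0$ with $(\epsilon_i)$ as stated. For $c=1$, the entries (b), (c) with either sign, and (d) are multiples of the four listed deviation measures evaluated at $(0,z)$. This identifies $\mathcal D_{n+1}$, and together with Proposition 2 it also proves the converse. ∎

## References

1. Ball, K.: Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. Studia Math. **88**, 69–84 (1988)
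2. Berman, S.M.: Stationarity, isotropy and sphericity in $l_p$. Z. Wahrsch. Verw. Gebiete **54**, 21–23 (1980)
3. Bobkov, S.G.: Concentration of normalized sums and a central limit theorem for noncorrelated random variables. Ann. Probab. **32**, 2884–2907 (2004)
4. Borell, C.: Convex measures on locally convex spaces. Ark. Mat. **12**, 239–252 (1974)
5. Duerinckx, M., Ley, C., Swan, Y.: Maximum likelihood characterization of distributions. Bernoulli **20**, 775–802 (2014)
6. Fernández, C., Osiewalski, J., Steel, M.F.J.: Modeling and inference with $v$-spherical distributions. J. Amer. Statist. Assoc. **90**, 1331–1340 (1995)
7. Freedman, D.A.: Invariants under mixing which generalize de Finetti's theorem. Ann. Math. Statist. **33**, 916–923 (1962)
8. Gnedin, A.V.: On a class of exchangeable sequences. Statist. Probab. Lett. **25**, 351–355 (1995)
9. Grechuk, B., Zabarankin, M.: Regression analysis: likelihood, error and entropy. Math. Program. **174**, 145–166 (2019)
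10. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities. Cambridge University Press (1934)
11. Klartag, B.: On convex perturbations with a bounded isotropic constant. Geom. Funct. Anal. **16**, 1274–1290 (2006)
12. Lee, Y.T., Vempala, S.S.: Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. Ann. of Math. **199**, 1043–1092 (2024)
13. Mai, J.-F.: The infinite extendibility problem for exchangeable real-valued random vectors. Probab. Surv. **17**, 677–753 (2020)
14. Meyer, M., Reisner, S., Schmuckenschläger, M.: The volume of the intersection of a convex body with its translates. Mathematika **40**, 278–289 (1993)
15. Newman, M.: On rigidity of infinite exchangeable sequences. arXiv:2610.18992 (2026)
16. Rachev, S.T., Rüschendorf, L.: Approximate independence of distributions on spheres and their stability properties. Ann. Probab. **19**, 1311–1337 (1991)
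17. Rockafellar, R.T., Uryasev, S., Zabarankin, M.: Generalized deviations in risk analysis. Finance Stoch. **10**, 51–74 (2006)
18. Rockafellar, R.T., Uryasev, S., Zabarankin, M.: Risk tuning with generalized linear regression. Math. Oper. Res. **33**, 712–729 (2008)
19. Schoenberg, I.J.: Metric spaces and completely monotone functions. Ann. of Math. **39**, 811–841 (1938)
20. Zellner, A.: Bayesian and non-Bayesian analysis of the regression model with multivariate Student-$t$ error terms. J. Amer. Statist. Assoc. **71**, 400–405 (1976)
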